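# Finiteness of the Risk of Bézier Simplex Fitting

Claude

*Autonomous unpublished manuscript*

## Abstract

The risk of Bézier simplex fitting is an expectation over randomly drawn parameters. It can be infinite even when the fit is almost surely unique. This paper determines exactly when it is finite, in every dimension and degree. For a Bézier simplex with $p$ control points, the *all-at-once fitting* needs $2p$ samples if the simplex is a curve and only $p+2$ otherwise. The *inductive skeleton fitting* of degree $D$ needs $2D-1$ samples on each edge, and two more samples than unknown control points on each higher face that carries any.

We also find how many moments the all-at-once error has. The answer is exact in four regimes, including all quadratic Bézier simplices. In general it is sharp up to a factor of twice the dimension. The all-at-once results apply equally to ordinary multivariate polynomial regression.

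## 1 Introduction

Consider minimizing $M$ objective functions simultaneously. For simplicial problems the Pareto front is a curved $(M-1)$-simplex whose faces come from subproblems. Kobayashi et al. [8] approximate such a front by a Bézier simplex of degree $D$, fitted either all at once or one skeleton at a time. Tanaka, Sannai, Kobayashi and Hamada [12] compare the two methods through the large-sample behavior of their $\ell_2$-risks.

Each sample costs an optimization run, so these methods are meant for small samples. The calculation in [12] replaces a random Gram matrix by its limit, whereas the risk itself involves the expectation of the inverse of that matrix. This leads to a question that comes before any comparison: *how many samples does each method need for its risk to be finite?*

For linear regression on $p$ Gaussian features the answer is classical. The risk is $\sigma^2p/(N-p-1)$, finite exactly when $N\ge p+2$ [2], and the error has tail exponent $N-p+1$ (see [10]). Polynomial features lie on a variety of dimension $M-1$, usually far below $p$, so the Gaussian calculation does not apply.

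The closest general result is due to Mourtada [9]. He bounds the expected risk of least squares under a small-ball condition when $N$ is a sufficiently large multiple of $p$. Polynomials satisfy that condition with exponent $1/D$ [4]. A routine conditioning argument turns the same small-ball bound into a tail exponent of at least $(N-p+1)/D$, and hence a finite risk for $N\ge p+2D$. Since $1/D$ is the optimal small-ball exponent, going further requires showing that the polynomials responsible for it rarely pass through the sample.

In related work, Seifert and Gasser [11] found infinite variances in local polynomial smoothing, and Cohen, Davenport and Leviatan [5] bound the risk of a truncated estimator. Caminata, Moon and Schaffler [3] study the variety on which the design matrix loses rank.

The contributions of this paper are the following.

- The all-at-once risk is finite exactly when $N\ge p+2$, for all $M\ge3$ and all degrees. Curves are the only exception.
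- With $j=N-p+1$, the tail exponent of the error has order $j^{1-1/(M-1)}+j/D$ for fixed $M$. In four regimes it is computed exactly.
- The exact sample requirement of the inductive skeleton fitting is found face by face. For $D\ge2$ it is smaller than the all-at-once requirement when $M=2$, and larger when $M\ge3$.

Section 2 fixes the model. Section 3 states the results, Section 4 evaluates them in the settings of [12], and Section 5 concludes. The proofs are in the appendices.

## 2 Problem definition

Let $M\ge2$ and $D\ge1$. Write $\Delta^{M-1}$ for the standard simplex and $\Delta^I$ for its face with vertex set $I\subseteq\{1,\dots,M\}$. Put
$$
n=M-1,\qquad p(k)=\binom{n+k}{n},\qquad p=p(D).
$$

### 2.1 Bézier simplex and its fitting methods

A Bézier simplex of degree $D$ is a map
$$
\mathbf b(t)=\sum_{\mathbf d\in\mathbb N^M,\ |\mathbf d|=D}\binom{D}{\mathbf d}t^{\mathbf d}\,\mathbf p_{\mathbf d},\qquad t\in\Delta^{M-1},
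$$
with $p$ control points $\mathbf p_{\mathbf d}\in\mathbb R^L$. An observation at a known parameter $t$ is $\mathbf b(t)+\boldsymbol\varepsilon$. The noises are independent $N(0,\sigma^2\mathrm{Id})$ vectors, with $\sigma>0$.

The **all-at-once fitting** draws $N\ge p$ independent uniform parameters from $\Delta^{M-1}$ and estimates all control points by least squares.

The **inductive skeleton fitting** visits the nonempty sets $I$ with $|I|\le D$ in order of size. There are
$$
p_I=\binom{D-1}{|I|-1}
$$
indices $\mathbf d$ with support $I$. Their control points are estimated by least squares from $N_I\ge p_I$ independent uniform parameters on $\Delta^I$, with the earlier estimates held fixed. The numbers $N_I$ are fixed in advance, as in the experiments of [12].

### 2.2 The risk and the tail exponent

For the fitted simplex $\hat{\mathbf b}$, define
$$
\mathcal E=\Big(\mathbb E_{t\sim U(\Delta^{M-1})}\|\hat{\mathbf b}(t)-\mathbf b(t)\|^2\Big)^{1/2},\qquad
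R=\mathbb E\,\mathcal E^2,\qquad
\alpha=\sup\{s>0:\mathbb E\,\mathcal E^s<\infty\}.
$$
Here $R$ is the $\ell_2$-risk of [12]. We call $\alpha$ the *tail exponent*.

## 3 Finite-sample risk of Bézier simplex fitting

### 3.1 All-at-once fitting

**Theorem 1.** *The risk of the all-at-once fitting is finite if and only if*
$$
N\ge\begin{cases}2p=2D+2&(M=2),\\ p+2&(M\ge3).\end{cases}
$$

Least squares is exactly minimax when the coefficients are unrestricted [9, Theorem 1]. Below this threshold, therefore, every estimator based on uniform sampling has infinite worst-case risk.

The case $M=2$ is elementary. The case $M\ge3$ is proved in Appendix E. The next theorem concerns moments of all orders.

**Theorem 2.** *Put $j=N-p+1$. The tail exponent of the all-at-once fitting satisfies*
$$
\alpha\le\min\Big\{j,\ \frac{N-n}{D}\Big\}.\tag{1}
$$
*Equality holds in each of the following cases:*

- *(a) $M=2$;*
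- *(b) $D\le2$;*
- *(c) $j\le\max\{1,n/2\}$;*
- *(d) $N\ge n+D(p-n-1)$.*

*For all $M$, $D$ and $N\ge p$,*
$$
\frac\beta2\le\alpha\le n\beta,\qquad\text{where}\quad
\beta=\min_{1\le m\le D}\frac{j-1+p(m-1)}{m}.\tag{2}
$$
*In particular, $\alpha\asymp j^{1-1/n}+j/D$, with constants depending only on $M$.*

The proof is in Appendix D. The three upper bounds come from three ways in which a sample can degenerate. It can lie near a hypersurface of degree $D$, lie near a hyperplane, or contain a tight cluster. Because of clusters, $j$ spare samples in fixed dimension and high degree yield only about $j^{1-1/n}$ moments, against $j$ for Gaussian features.

For the lower bounds we pass a polynomial $f$ through $p-1$ of the points and ask whether it is small at the other $j$. This is most likely when $f$ nearly has a multiple point. We show that this event itself confines the first $p-1$ points in many independent directions. The directions come from applying differential operators to $f$. These operators break up the multiple point while moving the rest of the zero set very little, however singular the rest may be.

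### 3.2 Inductive skeleton fitting

The basis functions fitted on a face vanish on its boundary, which gives the sample further ways to degenerate. On faces of dimension at least two, two extra samples still suffice.

**Theorem 3.** *Let $D\ge2$. The risk of the inductive skeleton fitting is finite if and only if*
$$
N_I\ge2D-1\quad\text{whenever }|I|=2,\qquad
N_I\ge p_I+2\quad\text{whenever }3\le|I|\le D.
$$

The proof is in Appendix E.

It matters that the $N_I$ are fixed. The problem definition in [12] instead draws parameters independently from a whole skeleton. Suppose that $M\ge3$, $D\ge2$, and at least $D-1$ parameters are drawn from the 1-skeleton. With positive probability a given edge receives exactly $D-1$ of them. The necessity argument for Theorem 3 applies on this event, so the risk under that scheme is infinite however large the sample is.

### 3.3 All-at-once vs inductive skeleton

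Summing the requirements over the faces gives the following comparison.

**Corollary 4.** *For $D\ge2$, the least total sample size at which the inductive skeleton fitting can have finite risk is*
$$
p+D\binom M2+2\sum_{k=3}^{D}\binom Mk .
$$
*This is one less than the all-at-once threshold when $M=2$. It exceeds that threshold for every $M\ge3$.*

For $D=2$ and $M\ge3$, this order is the reverse of the asymptotic one found in [12].

## 4 Numerical examples

Table 1 evaluates the thresholds over the range tabulated in [12]. The entries are exact.

**Table 1.** Least total sample size with finite risk.

| $M$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| $D=2$, all-at-once | 6 | 8 | 12 | 17 | 23 | 30 | 38 |
| $D=2$, inductive skeleton | 5 | 12 | 22 | 35 | 51 | 70 | 92 |
| $D=3$, all-at-once | 8 | 12 | 22 | 37 | 58 | 86 | 122 |
| $D=3$, inductive skeleton | 7 | 21 | 46 | 85 | 141 | 217 | 316 |

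One synthetic experiment in [12] uses $(M,D,N)=(8,3,250)$. There the all-at-once risk is finite, but no allocation of the 250 samples gives the inductive skeleton fitting a finite risk.

Inequality (1) can be strict. For $(M,D,N)=(3,18,200)$ both of its terms equal 11, while $m=3$ in (2) gives $\alpha\le32/3$.

## 5 Conclusion

We have found the exact sample sizes at which the two Bézier simplex fittings acquire a finite risk, and the order of the all-at-once tail exponent. Two questions remain. The exact exponent is not determined for $M,D\ge3$ between regimes (c) and (d). The proofs also give no useful bound on the size of the risk at the threshold.

## A Reduction to Vandermonde matrices

In the appendices, $n\ge1$ and $d\ge0$ are arbitrary, $p=p(d)$, $N\ge p$ and $j=N-p+1$. Regard the $n$-simplex as a full-dimensional subset of $\mathbb R^n$, and let $t_1,\dots,t_N$ be independent uniform points in it. Let $V$ be the space of polynomials of degree at most $d$.

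Let $Z$ be the $N\times p$ matrix with entries $w(t_i)t_i^a$, $|a|\le d$. In the *plain case*, $w=1$. In the *weighted case*, $w$ is the product of the $n+1$ barycentric coordinates. Put
$$
\kappa=\big(\operatorname{tr}(Z^\top Z)^{-1}\big)^{1/2}.
$$
This is comparable to the reciprocal of the least singular value of $Z$, and a change of basis in $V$ alters it by a bounded factor. Adding a point does not increase $\kappa$. Since $0\le w\le1$, the plain $\kappa$ is at most the weighted one.

**Lemma A.1.** *For the all-at-once fitting, $\mathbb E\,\mathcal E^s<\infty$ if and only if $\mathbb E\,\kappa^s<\infty$ in the plain case with $(n,d)=(M-1,D)$.*

*For the inductive skeleton fitting, $\mathbb E\,\mathcal E^s<\infty$ if and only if $\mathbb E\,\kappa_I^s<\infty$ for all $I$ with $2\le|I|\le D$. Here $\kappa_I$ is the weighted $\kappa$ with $(n,d,N)=(|I|-1,D-|I|,N_I)$.*

*Proof.* The error $\mathcal E$ is a norm of the control point errors. For the all-at-once fitting these errors are, up to a change of basis, $Z^+Y$. Here $Y$ is the noise matrix and $Z^+=(Z^\top Z)^{-1}Z^\top$. Given $Z$, the matrix $Z^+Y$ is centered Gaussian, and the $s$-th moment of its norm is comparable to $\kappa^s$.

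On $\Delta^I$, the basis functions with support $I$ span $wV$. The errors of their coefficients satisfy
$$
F_I=Z_I^+\Big(Y_I-\sum_{J\subsetneq I}Z_{IJ}F_J\Big),
$$
where the matrices $Z_{IJ}$ have bounded entries. Hence
$$
\|F_I\|\le C\kappa_I\Big(\|Y_I\|+\sum_{J\subsetneq I}\|F_J\|\Big),
$$
and $\kappa_I$ is independent of the other factor. The vertex errors are Gaussian, so sufficiency follows by induction on $|I|$.

Conversely, replacing $Y_I$ by $-Y_I$ preserves the joint law and changes $F_I$ by $2Z_I^+Y_I$. So $\mathbb E\|F_I\|^s<\infty$ forces $\mathbb E\|Z_I^+Y_I\|^s<\infty$, and hence $\mathbb E\,\kappa_I^s<\infty$. ∎

**Lemma A.2.** *Let $d\ge1$, and let the coordinates of $t_1,\dots,t_{p-1}$ be algebraically independent over $\mathbb Q$. Up to a scalar, exactly one nonzero polynomial $f$ of degree at most $d$ vanishes at these points. It satisfies $\nabla f(t_i)\ne0$ for all $i<p$.*

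*Proof.* The monomials are linearly independent, so evaluation at $p-1$ generic points has rank $p-1$. Suppose $\nabla f(t_i)=0$ for one $i$. Permuting the points is a field automorphism, so the same holds for every $i$. Each partial derivative of $f$ is then a scalar multiple of $f$, hence zero. But $f$ is not constant. ∎

**Lemma A.3.** *In the plain case with $d\ge1$, $\mathbb E\,\kappa^s=\infty$ for each of*
$$
s=j,\qquad s=\frac{N-n}{d},\qquad s=\frac{n\,(j-1+p(m-1))}{m}\quad(1\le m\le d).
$$
*In the weighted case, $\mathbb E\,\kappa^s=\infty$ for $s=j$ and for $s=N/(d+1)$.*

*Proof.* Suppose that for all small $\delta$, with probability at least $c\delta^a$, some $f\in V$ of norm one satisfies $|wf|\le C\delta^m$ on the sample. Then $\mathbb E\,\kappa^{a/m}=\infty$. It suffices to verify this conditionally on some of the points.

- Condition on $t_1,\dots,t_{p-1}$ and take $f$ from Lemma A.2. It has a regular zero inside the simplex. Each other point therefore satisfies $|f|\le\delta$ with probability at least $c\delta$. This gives $s=j$.
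- Condition on $t_1,\dots,t_n$, which span a hyperplane $\{\ell=0\}$. Put the other points within $\delta$ of it and take $f=\ell^d$. This gives $s=(N-n)/d$.
- Let $k=j+p(m-1)\le N$. With probability at least $c\delta^{n(k-1)}$, the points $t_2,\dots,t_k$ are within $\delta$ of $t_1$. Vanishing to order $m$ at $t_1$ and vanishing at $t_{k+1},\dots,t_N$ impose $p(m-1)+N-k=p-1$ conditions. A solution of norm one is $O(\delta^m)$ on the sample.

In the weighted case, put all points within $\delta$ of a facet $\{\ell=0\}$ and take $f=\ell^d$. This gives $s=N/(d+1)$, which equals $j$ when $d=0$. For $d\ge1$, divergence at $s=j$ follows from the plain case. ∎

## B An integrability criterion

Resolution of singularities is a standard way to decide integrability [1], familiar in statistics from Watanabe's work [14]. We use it in the following form.

**Resolution theorem** (Hironaka [7]). *Let $G,H$ be nonzero real polynomials in coordinates $\xi=(\xi_1,\dots,\xi_q)$. There is a proper analytic map $\pi$ from a real analytic manifold to $\mathbb R^q$ that is an isomorphism over $\{GH\ne0\}$ and has the following property. Every point of the manifold is the origin of local coordinates $\zeta$ in which $G\circ\pi$, $H\circ\pi$ and the Jacobian determinant $J$ of $\pi$ are monomials times nonvanishing functions.*

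Let $\Omega\subset\mathbb R^q$ be compact. Choose a point of $\pi^{-1}(\Omega)$ and one of its local coordinates, numbered $\zeta_1$. Let $K$ be the fraction field of the real analytic germs at that point. Let $v$ be the order of vanishing along $\zeta_1=0$, and put $O=\{g\in K:v(g)\ge0\}$. For a vector or a polynomial over $K$, $v$ denotes the least valuation of an entry or coefficient.

Through $\pi$, the $\xi_i$ are algebraically independent elements of $O$. Since the germs are real, $v(\sum g_i^2)=2\min v(g_i)$. Put
$$
A=1+v(J),\qquad u=\tfrac12\big(v(G)-v(H)\big).
$$
Integrating monomials in finitely many charts gives the criterion
$$
A>su\ \text{ for every such }v\quad\Longrightarrow\quad\int_\Omega(H/G)^{s/2}\,d\xi<\infty.\tag{3}
$$
Because $A\ge1$, a bound $A\ge s_0u$ for every $v$ gives integrability for all $0<s<s_0$.

### B.1 Costs

Let $\Theta$ be the $O$-module of derivations of $K$ generated by $\zeta_1\,\partial/\partial\zeta_1$ and the $\partial/\partial\zeta_i$ with $i>1$. Then
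$$
v(\theta g)\ge v(g)\qquad(\theta\in\Theta,\ g\in K).\tag{4}
$$
For disjoint sets $S,T$ of the coordinates $\xi_i$, define the lattice
$$
\Lambda(S\mid T)=\{(\theta\xi)_{\xi\in S}:\theta\in\Theta,\ \theta\xi=0\text{ for all }\xi\in T\}\subseteq O^S.
$$
There is a basis $(\epsilon_i)$ of $O^S$ such that this lattice has basis $(\zeta_1^{e_i}\epsilon_i)$, with $e_1\ge e_2\ge\dots\ge0$. Call the $e_i$ the *exponents* of $S$ given $T$. The *cost* of $S$ given $T$ is
$$
A(S\mid T)=\sum_ie_i=\int_0^\infty\#\{i:e_i>r\}\,dr.
$$

The lattice of all vectors $(\theta\xi_i)_{i\le q}$ has colength $v(\zeta_1J)=A$ in $O^q$. Filter $O^q$ by the vanishing of successive blocks of coordinates. Additivity of length gives
$$
A=\sum_kA(S_k\mid S_1\cup\dots\cup S_{k-1})\tag{5}
$$
for every ordered partition $(S_k)$ of the coordinates. We describe such a partition as *revealing* the blocks in order. Formula (5) also holds after a constant linear change of the $\xi_i$.

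Exponents will be bounded by the following test.

**Subspace test.** *Let $W\subseteq K^S$ be a subspace of dimension $i$. If every vector of $W\cap\Lambda(S\mid T)$ has valuation at least $r$, then $e_i\ge r$.*

Indeed, $W$ contains a vector $\eta$ of valuation zero in the span of $\epsilon_i,\epsilon_{i+1},\dots$, and $\zeta_1^{e_i}\eta$ belongs to the lattice.

### B.2 Multiplicity at a scale

For $g\in K[z_1,\dots,z_n]$, $x\in O^n$ and $r\ge0$, put
$$
v_{x,r}(g)=\min_a\big(v(\partial^ag(x))+r|a|\big).\tag{6}
$$
This is the Gauss valuation of a ball about $x$. It satisfies $v_{x,0}(g)=v(g)$, and $v_{x,r}=v_{x',r}$ whenever $v(x-x')\ge r$.

Suppose $g(x)\ne0$. Let $m_x(r)$ be the least order $|a|$ attaining the minimum in (6). It is the right derivative of the concave function $r\mapsto v_{x,r}(g)$. For $k\ge1$, define $r_k(x)$ by
$$
\{r\ge0:m_x(r)\ge k\}=[0,r_k(x)).
$$
Then $r_1(x)\ge r_2(x)\ge\cdots$, with $r_k(x)=0$ for $k>\deg g$, and
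$$
v(g(x))-v(g)=\int_0^\infty m_x(r)\,dr=\sum_kr_k(x).\tag{7}
$$
If $r_k(x)>0$, continuity shows that the minimum in (6) at $r=r_k(x)$ is attained at some order at least $k$.

A derivative $\partial$ in a constant real direction is *generic for $(g,x)$* if
$$
v(\partial^kg(x))=\min_{|a|=k}v(\partial^ag(x))\quad\text{for all }k.
$$
This asks that finitely many nonzero polynomials over the residue field do not vanish at the direction. One direction can therefore be chosen generic for finitely many pairs at once.

**Lemma B.1.** *Let $x$ be a block of coordinates disjoint from $T$. Let $g\ne0$ have degree at most $k$, with coefficients that are rational functions of $T$. Then the largest exponent of $x$ given $T$ is at least*
$$
r_1(x)\ge\big(v(g(x))-v(g)\big)/k.
$$

*Proof.* Assume $r=r_1(x)>0$, and let the order $l\ge1$ attain (6). Let $\partial$ be generic, with direction $e$. If $\theta\in\Theta$ kills $T$ and $\theta x=\eta e$, then
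$$
\theta\big(\partial^{l-1}g(x)\big)=\eta\,\partial^lg(x).
$$
By (4), $v(\eta)\ge v(\partial^{l-1}g(x))-v(\partial^lg(x))\ge r$. Apply the subspace test to $Ke$. The displayed inequality in the statement follows from (7). ∎

## C The cost of a nearly multiple point

Take $G=\det Z^\top Z$ and $H=\operatorname{tr}\operatorname{adj}(Z^\top Z)$, so that $\kappa^2=H/G$. The coordinates $\xi$ are those of the $N$ points, together with some parameters of $w$ in Appendix E. Fix a valuation $v$ as in Appendix B.

By the Cauchy–Binet formula, $G$ and $H$ are the sums of the squared minors of $Z$ of sizes $p$ and $p-1$. Relabel the points so that a minor of size $p-1$ with least valuation uses the rows $t_1,\dots,t_{p-1}$. Call these the *base points*, and call the others the *spare points* $x_1,\dots,x_j$.

Append the row of monomials $(z^a)$ to the base rows, take the determinant, and divide by the chosen minor. This gives $f\in V_K=V\otimes K$ with
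$$
v(f)=0,\qquad f(t_i)=0\quad(i<p),\qquad v(w(x_l))+v(f(x_l))\ge u\quad(l\le j).\tag{8}
$$
The weights cancel in the quotient, so the coefficients of $f$ are rational functions of the base points alone. From now on, $m_x$ and $r_k(x)$ refer to $f$ unless stated otherwise. If $d=0$, then $f=1$ and these quantities vanish. For the rest of this appendix assume $d\ge1$.

Rotate the coordinates to $z=(X,y)$, with $X=(X_1,\dots,X_{n-1})$, so that $\partial=\partial/\partial y$ is generic for $f$ at all $N$ points. Let
$$
S=\{y(t_1),\dots,y(t_{p-1})\},
$$
and let $T$ be a set of coordinates disjoint from $S$ that contains $X(t_1),\dots,X(t_{p-1})$.

Derivations act on polynomials coefficientwise. For $\eta\in K^S$, let $\dot f_\eta$ be the derivative of $f$ when each $y(t_i)$ moves with velocity $\eta_i$. Differentiating $f(t_i)=0$ gives
$$
\dot f_\eta(t_i)=-\eta_i\,\partial f(t_i).
$$
By Lemma A.2 and genericity, $\partial f(t_i)\ne0$. Hence
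$$
\eta\mapsto\dot f_\eta\quad\text{is an isomorphism }K^S\to V_K/Kf.\tag{9}
$$
If $\theta\in\Theta$ kills $T$, then $\theta f=\dot f_\eta$ with $\eta_i=\theta y(t_i)$.

We use operators of the form
$$
P=\sum_{k\ge0}c_k(X)\,\partial^k,\qquad c_k\in K[X],\quad\deg c_k\le k.
$$
They map $V_K$ to itself. The first lemma says that a small operator moves every base point by a small amount. It is an infinitesimal relative of Walsh's theorem on the displacement of roots [13]. Differentiating a family of hypersurfaces in its parameters to control multiplicities is an idea familiar from Ein, Küchle and Lazarsfeld [6].

**Lemma C.1.** *Suppose that $\theta\in\Theta$ kills $T$, that $\theta f=Pf$, and that $v(c_k)\ge kr$ for all $k\ge0$, where $r\ge0$. Then $v(\theta y(t_i))\ge r$ for every base point.*

*Proof.* Put $U=v_{t_i,r}(f)$, and choose $k$ with $v(\partial^kf(t_i))=U-kr$. Since $f(t_i)=0$, we have $k\ge1$. The chain rule gives
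$$
\partial^kf(t_i)\,\theta y(t_i)=\theta\big(\partial^{k-1}f(t_i)\big)-\sum_lc_l(X(t_i))\,\partial^{k-1+l}f(t_i).
$$
By (4) and (6), every term on the right has valuation at least $U-(k-1)r$. ∎

The second lemma says that the size of an operator can be read off near a multiple point.

**Lemma C.2.** *Let $\partial$ be generic for $(g,x)$, and suppose that the minimum in (6) is attained at an order at least $m$. For every $P$ of order at most $m$,*
$$
v_{x,r}(Pg)=v_{x,r}(g)+\min_k\big(v_{x,r}(c_k)-kr\big).
$$
*In particular, $P\mapsto Pg$ is injective on these operators.*

*Proof.* Put $U=v_{x,r}(g)$, and let $m'\ge m$ be the largest order attaining (6). Then $v_{x,r}(\partial^lg)\ge U-lr$ for all $l$. Equality holds for $l=m'$, and the inequality is strict for $l>m'$. This gives the inequality "$\ge$" of the lemma.

For $P\ne0$, let $\mu=\min_k(v_{x,r}(c_k)-kr)$, and let $k_0$ be the least index attaining it. In
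$$
\partial^{m'-k_0}Pg=\sum_kc_k\,\partial^{m'-k_0+k}g,
$$
the term $k=k_0$ has valuation exactly $U+\mu-(m'-k_0)r$. The terms with $k<k_0$ have larger valuation by the choice of $k_0$. Those with $k>k_0$ have larger valuation by the choice of $m'$. Each derivative lowers $v_{x,r}$ by at most $r$, so $v_{x,r}(Pg)\le U+\mu$. ∎

**Proposition C.3.** *Suppose that $T$ also contains a spare point $x$. Let $r_m(x)>0$ and $0<\tau\le1$. Then at least*
$$
\#\{(k,\gamma):1\le k\le m,\ \gamma\in\mathbb N^{n-1},\ |\gamma|\le(1-\tau)k\}\tag{10}
$$
*of the exponents of $S$ given $T$ are at least $\tau\,r_m(x)$.*

*Proof.* Put $r=r_m(x)$. Let $\mathcal P$ be spanned by $1$ and the operators $(X-X(x))^\gamma\partial^k$ indexed by (10). By Lemma C.2 and (9), the dimension of
$$
W=\{\eta:\dot f_\eta\in\mathcal Pf\}
$$
is the number (10).

Take a vector of $W\cap\Lambda(S\mid T)$, arising from $\theta\in\Theta$. Write $\theta f=Pf$ with
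$$
P=\sum c_{k\gamma}(X-X(x))^\gamma\partial^k\in\mathcal P.
$$
Since $\theta x=0$, we have $\partial^a(\theta f)(x)=\theta(\partial^af(x))$. So (4) gives $v_{x,r}(Pf)\ge v_{x,r}(f)$. By Lemma C.2,
$$
v(c_{k\gamma})\ge(k-|\gamma|)r\ge k\tau r,
$$
including for the constant term $k=0$. Lemma C.1 shows that the vector has valuation at least $\tau r$. Apply the subspace test. ∎

**Corollary C.4.** *Suppose that $T$ contains a spare point $x$, and write $r_k=r_k(x)$. Then*
$$
A(S\mid T)\ge\sum_{k\ge1}r_k,\tag{11}
$$
$$
A(S\mid T)\ge r_1+\frac12\sum_{k\ge2}\binom{\lfloor k/2\rfloor+n-1}{n-1}r_k.\tag{12}
$$
*If $n\ge2$, then also*
$$
A(S\mid T)\ge2\sum_{k\ge2}r_k,\quad\text{with strict inequality if }r_1>0.\tag{13}
$$

*Proof.* Taking $\tau=1$ gives $e_m\ge r_m$, which proves (11). For $\tau=1/2$, passing from $m-1$ to $m$ increases the count (10) by $\binom{\lfloor m/2\rfloor+n-1}{n-1}$. Bound that many further exponents by $r_m/2$, and use $e_1\ge r_1$. This proves (12).

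For (13), list the fractions $a/k$ with $1\le a\le k\le m$ in decreasing order, with repetitions, as $\tau_m(1)\ge\tau_m(2)\ge\cdots$. Using only powers of $X_1$ in Proposition C.3 gives $e_i\ge\tau_m(i)\,r_m$ whenever $r_m>0$. Assign the indices $i$ to values of $m$ as in the table. Index 9 is shared equally between two rows.

| $m$ | indices $i$ | contributions $\tau_m(i)$ | running total |
|---|---|---|---|
| 2 | 1, 2 | $1,\ 1$ | $2$ |
| 3 | 3–5 | $1,\ \frac23,\ \frac12$ | $>4.16$ |
| 4 | 6–8, half of 9 | $\frac23,\ \frac12,\ \frac12,\ \frac12\cdot\frac13$ | $6$ |
| 5 | half of 9, 10–13 | $\frac12\cdot\frac35,\ \frac12,\ \frac12,\ \frac25,\ \frac13$ | $>8.03$ |
| 6 | 14–18 | $\frac12,\ \frac12,\ \frac25,\ \frac13,\ \frac13$ | $10.1$ |
| 7 | 19–23 | $\frac12,\ \frac37,\ \frac25,\ \frac13,\ \frac13$ | $>12.09$ |
| 8 | 24–28 | $\frac12,\ \frac37,\ \frac25,\ \frac38,\ \frac13$ | $>14.13$ |
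| 9 | 29–33 | $\frac12,\ \frac49,\ \frac37,\ \frac25,\ \frac38$ | $>16.27$ |

For $m\ge10$, use the five indices $5m-16,\dots,5m-12$. Each contributes at least $2/5$. Indeed, 39 of the fractions are at least $2/5$ when $m=10$, and each further denominator adds at least five more. So the running total through row $m$ is always at least $2(m-1)$.

Assume $r_1>0$, and let $m_0$ be the last index with $r_{m_0}>0$. Use only the rows $m\le m_0$. Since the $r_m$ decrease, summation by parts gives $\sum e_i\ge2\sum_{m\ge2}r_m$. The index $i=m_0(m_0+1)/2$ has not been used, and $e_i\ge r_{m_0}/m_0>0$. This gives strictness. ∎

## D Proof of Theorem 2

We work in the plain case with $d=D$. The upper bounds follow from Lemmas A.1 and A.3. By (3), a lower bound $\alpha\ge s_0$ follows once $A\ge s_0u$ holds for every $v$. By (7) and (8), every spare point $x$ satisfies
$$
u\le\sum_{k=1}^Dr_k(x).\tag{14}
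$$

### D.1 Cases (a) and (c), and the general bound

Let $x$ be a spare point with least $r_1(x)$, and write $r_k=r_k(x)$. Reveal $x$, then the $X$-coordinates of the base points, then $S$, and then the other spare points. By (5) and Lemma B.1,
$$
A\ge A(S\mid T)+(j-1)r_1.\tag{15}
$$

With (11) and (14), this gives $A\ge(1+(j-1)/D)\,u$. The factor is $(N-1)/D$ when $n=1$, and it is $1$ when $j=1$. If $j\le n/2$, the coefficient of each $r_k$ with $k\ge2$ in (12) is at least $j$, so $A\ge ju$. This proves (a) and (c).

For (2), use the identity
$$
1+\frac12\sum_{k=2}^{2a+1}\binom{\lfloor k/2\rfloor+n-1}{n-1}=p(a).
$$
Substitute (12) into (15). The coefficients of $r_1,\dots,r_m$ then add up to at least
$$
j-1+p(\lceil m/2\rceil-1)\ge\beta\lceil m/2\rceil\ge\beta m/2.
$$
Summation by parts and (14) give $A\ge\beta u/2$.

For fixed $n$ we have $j-1+p(m-1)\asymp j+m^n$, so
$$
\beta\asymp\min_{1\le m\le D}\big(j/m+m^{n-1}\big).
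$$
This minimum is at least $\max\{j/D,\ j^{1-1/n}\}$. The choice $m=\min\{D,\lceil j^{1/n}\rceil\}$ attains that order.

### D.2 Cases (b) and (d)

By (a), we may assume $n\ge2$. Put $p'=p-n-1$, so that $N-n=j+p'$.

**Proposition D.1.** *For every set $\Gamma$ of at most $p'$ spare points,*
$$
A\ge\sum_{l=1}^jr_1(x_l)+\sum_{x\in\Gamma}r_D(x).
$$

*Proof.* Discard from $\Gamma$ the points with $r_D(x)=0$. There are $q_k=\binom{k+n-1}{n-1}$ monomials of degree at most $k$ in $X$, and $\sum_{k=2}^Dq_k=p'$. Partition $\Gamma$ into $\Gamma_2,\dots,\Gamma_D$ with $|\Gamma_k|\le q_k$.

For each $k$, choose $|\Gamma_k|$ of these monomials and let $C_k$ be their span over $K$. Let $\delta_k$ be the determinant of their values at the points $X(x)$, $x\in\Gamma_k$, with $\delta_k=1$ if $\Gamma_k$ is empty. It is a nonzero real polynomial of degree at most $k$ in each block $X(x)$. We reveal the coordinates in three stages.

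*Stage 1: all $X$-coordinates, one point at a time.* Regard $\delta_k$ as a polynomial in its last revealed block, and let $\delta'$ be a coefficient of least valuation. By Lemma B.1, that block costs at least $(v(\delta_k)-v(\delta'))/k$. Repeat with $\delta'$ and the preceding block of $\Gamma_k$, until a nonzero real constant remains. This stage costs at least $\sum_kv(\delta_k)/k$.

*Stage 2: the set $S$.* Now $T$ consists of all $X$-coordinates. We claim that
$$
A(S\mid T)\ge\sum_{x\in\Gamma}r_D(x)-\sum_kv(\delta_k)/k.\tag{16}
$$
We may assume $\Gamma\ne\emptyset$. Then $P\mapsto Pf$ is injective on operators of order at most $D$, by Lemma C.2.

Suppose that $\theta\in\Theta$ kills $T$ and that $\theta f=Pf$, where $P=c_0+\sum_{k\ge2}c_k\partial^k$ with $c_k\in C_k$. For $x\in\Gamma$, the one-variable polynomial $\varphi(y)=f(X(x),y(x)+y)$ satisfies
$$
\theta\varphi=\Big(c_0+(\theta y(x))\,\partial+\sum_{k\ge2}c_k(X(x))\,\partial^k\Big)\varphi.
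$$
By genericity, the order $D$ attains $v_{0,r}(\varphi)$ at $r=r_D(x)$. So (4) and Lemma C.2, applied to $\varphi$, give
$$
v(c_0)\ge0,\qquad v\big(c_k(X(x))\big)\ge k\,r_D(x).
$$

For fixed $k$, the last conditions with $x\in\Gamma_k$ define a lattice in $C_k$. It has a basis $(\zeta_1^{a_{ki}}g_{ki})_i$, where $a_{ki}\in\mathbb Z$ and $(g_{ki})_i$ is a basis of the $O$-span of the chosen monomials. Taking determinants,
$$
\sum_ia_{ki}\ge k\sum_{x\in\Gamma_k}r_D(x)-v(\delta_k).
$$

Given $r>0$, restrict each $c_k$ to the span of those $g_{ki}$ with $a_{ki}\ge kr$. Membership in the lattice then forces $v(c_k)\ge kr$. By Lemma C.1, (9) and the subspace test, at least $\#\{(k,i):a_{ki}\ge kr\}$ exponents are at least $r$. Integrating over $r$ gives $A(S\mid T)\ge\sum_{k,i}a_{ki}/k$, which proves (16).

*Stage 3: the coordinates $y(x_l)$.* The proof of Lemma B.1 moves a point only in the generic direction. It therefore shows that $y(x_l)$ costs at least $r_1(x_l)$.

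Adding the three costs by (5) proves the proposition. ∎

If $D=2$ and $j\le p'$, let $\Gamma$ consist of all spare points. Then (14) gives $A\ge ju$.

In case (d) we have $j\ge(D-1)p'$. This implies $j\ge p'$, since $p'=0$ when $D=1$. Average Proposition D.1 over all $\Gamma$ of size $p'$:
$$
A\ge\frac1j\sum_{l=1}^j\big(j\,r_1(x_l)+p'\,r_D(x_l)\big).
$$
Since $r_1\ge r_D$ and $j\ge(D-1)p'$, each summand satisfies
$$
j\,r_1+p'\,r_D\ge\frac{j+p'}{D}\big((D-1)r_1+r_D\big)\ge\frac{N-n}{D}\,u.
$$
This proves (d). The remaining instances of (b) are $D=1$, and $D=2$ with $j\ge p'$. Both fall under (d). ∎

## E Proofs of Theorems 1 and 3

**Proposition E.1.** *Consider the weighted case. If $n=1$, then $\mathbb E\,\kappa^s<\infty$ for $s<N/(d+1)$. If $n\ge2$ and $N\ge p+2$, then $\mathbb E\,\kappa^2<\infty$.*

*Proof.* We first let the simplex vary. Let $\lambda=(\lambda_0,\dots,\lambda_n)$ range over a small closed ball $\mathcal U$ of systems of affine functions, centered at the barycentric coordinates. Choose $\mathcal U$ so that throughout it:

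- the $\lambda_a$ are linearly independent;
- any $n$ of their gradients are linearly independent;
- the set where all $\lambda_a\ge0$ is a simplex inside a fixed closed ball $B$.

Put $w=\prod_a\lambda_a$. It suffices to prove that $\kappa^s$ is integrable over $\Omega=\mathcal U\times B^N$. Fubini's theorem then gives integrability for some $\lambda$, and all these simplices are affinely equivalent.

Include the coefficients of the $\lambda_a$ among the coordinates $\xi$, and use the setting of Appendix C. The determinants expressing the two independence conditions do not vanish on $\Omega$, so they are units of $O$.

For a spare point $x$, put
$$
\nu_x(r)=\#\{a:v(\lambda_a(x))>r\},\qquad\chi_x(r)=\min\{1,m_x(r)\}.
$$
The constant $1$ is an $O$-linear combination of the $\lambda_a$, so $\nu_x\le n$. By (7) and (8),
$$
u\le\int_0^\infty(m_x+\nu_x)\,dr.\tag{17}
$$
Write $x\sim x'$ at scale $r$ if $v(x-x')>r$. This is an equivalence relation. Equivalent points have the same $m(r)$ and the same set $\{a:v(\lambda_a(x))>r\}$.

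*The cost of a spare point.* Suppose that $x$ is revealed after the base points. The number of its exponents exceeding $r$ obeys three bounds.

1. It is at least $\chi_x(r)$, by Lemma B.1.
2. It equals $n$ if $x\sim x'$ for an earlier spare point $x'$. This follows from $\theta x=\theta(x-x')$ and (4).
3. It is at least $\nu_x(r)$ if $\lambda$ is revealed before $x$. Indeed, $\nabla\lambda_a\cdot\theta x=\theta(\lambda_a(x))$ has valuation greater than $r$ for $\nu_x(r)$ indices $a$. Their gradients are part of a basis of $O^n$. Apply the subspace test to the span of the corresponding dual basis vectors.

*The cost of $\lambda$.* If $\lambda$ is revealed after $x_1$, it costs at least $\int\nu_{x_1}\,dr$. If it is revealed after both $x_1$ and $x_2$, it costs at least
$$
\int_0^\infty\big(\nu_{x_1}+\mathbf 1_{x_1\not\sim x_2}\,\nu_{x_2}\big)\,dr.\tag{18}
$$

To see this, reveal one $\lambda_a$ at a time. Put $\omega_l=v(\lambda_a(x_l))$ and $h=v(x_1-x_2)$. By (4), the affine function $\mu=\theta\lambda_a$ satisfies $v(\mu(x_l))\ge\omega_l$ at each revealed point $x_l$. The condition at $x_1$ alone defines a lattice of colength $\omega_1$, which gives the first claim.

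The contribution of $a$ to (18) is $\omega_1+(\omega_2-h)_+$. It is symmetric in the two points, because its integrand counts the classes on which $v(\lambda_a)>r$. So we may assume $\omega_1\ge\omega_2$. The functionals
$$
\mu\mapsto\mu(x_1),\qquad\mu\mapsto\zeta_1^{-h}\big(\mu(x_2)-\mu(x_1)\big)
$$
are part of a basis of the dual of $O^{n+1}$. On the lattice, their values have valuations at least $\omega_1$ and $(\omega_2-h)_+$. This proves (18).

*The case $n=1$.* Reveal $x_1$, the base points, $\lambda$, and then the other spare points. By (11) and (17), the base points and $\lambda$ together cost at least $u$. Each remaining point costs at least
$$
\int\max\{\chi,\nu\}\,dr\ge\frac1{d+1}\int(m+\nu)\,dr\ge\frac u{d+1}.
$$
Since $j=N-d$, we get $A\ge Nu/(d+1)$. Apply (3).

*The case $n\ge2$.* We may assume $N=p+2$, so there are three spare points. Reveal, in order, $x_1$, the $X$-coordinates of the base points, $S$, $x_2$, $\lambda$ and $x_3$.

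Put $g=2(m-\chi)$ at each spare point. By (13), the block $S$ costs at least $\int g_{x_1}\,dr$. Collecting the bounds above, $A$ is at least the integral over $r$ of the sum of three terms, each evaluated at its own point:

- for $x_1$, the term $g+\nu$;
- for $x_2$, the term $n$ if $x_2\sim x_1$, and $\chi+\nu$ otherwise;
- for $x_3$, the term $n$ if $x_3$ is equivalent to an earlier spare point, and $\max\{\chi,\nu\}$ otherwise.

Add these bounds over the three cyclic orders of the spare points. At a given scale, an equivalence class of size $k$ contributes as follows.

| $k$ | total contribution | excess over $2k(m+\nu)$ |
|---|---|---|
| 1 | $g+\chi+2\nu+\max\{\chi,\nu\}$ | $\max\{\chi,\nu\}-\chi$ |
| 2 | $2g+\chi+3\nu+3n$ | $3n-\nu-3\chi$ |
| 3 | $3g+3\nu+6n$ | $6n-3\nu-6\chi$ |

Every excess is nonnegative, because $\chi\le1$, $\nu\le n$ and $n\ge2$. With (17), this gives $3A\ge6u$.

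It remains to show that the inequality is strict. This is clear if $u\le0$. If some $r_1(x_l)>0$, it follows from the strictness in (13). Otherwise $m$ and $\chi$ vanish at all three points. If also $u>0$, then (17) gives $\nu>0$ for small $r$, and there every excess is positive. Hence $A>2u$ in all cases, and (3) applies with $s=2$. ∎

**Proof of Theorem 1.** Let $M=2$. Theorem 2(a) gives $\alpha=(N-1)/D$, and by Lemma A.3 the moment of order $\alpha$ is infinite. So $R<\infty$ exactly when $N-1>2D$.

Let $M\ge3$. If $N\le p+1$, then $j\le2$, and Lemma A.3 gives $\mathbb E\,\kappa^2=\infty$. If $N\ge p+2$, Proposition E.1 gives $\mathbb E\,\kappa^2<\infty$, because the plain $\kappa$ is at most the weighted one. Apply Lemma A.1. ∎

**Proof of Theorem 3.** Apply Lemma A.3 and Proposition E.1 to each face. On an edge we have $d+1=D-1$, so $\mathbb E\,\kappa_I^2<\infty$ exactly when $N_I>2(D-1)$. On a higher face it is finite exactly when $N_I\ge p_I+2$. Lemma A.1 completes the proof. ∎
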